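# A Short Proof of the Error Bound for the Privacy-preserving Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we give a short proof of the main theorem of [Hu et al., 2023] on the sparse Generalized Eigenvalue Problem (GEP). It states that the DP-Truncated Rayleigh Flow, started near an $s$-sparse leading eigenvector, attains error $\tilde O(\frac{s\log d}{n}+\frac{s\log d}{n^2\rho})$ under $\rho$-Concentrated Differential Privacy (CDP). The existing proof solves a perturbed eigenvalue problem in every iteration and relies on the perturbation theory of definite matrix pairs. We replace both by one oblique projection and the Cauchy–Schwarz inequality. The same argument covers the low dimensional and the sparse case, in both the stochastic and the deterministic setting. It also gives a smaller error bound, under a starting condition that does not involve the eigengap.

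## 1 INTRODUCTION

Principal component analysis, discriminant analysis and sliced inverse regression all ask for the leading generalized eigenvector of a matrix pair $(A,B)$ estimated from data. For sensitive data, [Hu et al., 2023] run the truncated Rayleigh flow of [Tan et al., 2018] with fresh Gaussian noise added to both matrices in each iteration. Their main result bounds the error of this method. It is their Theorem 8, stated in full as Theorem 15, with Theorem 4 as its low dimensional counterpart.

Their proof follows [Tan et al., 2018]. In each iteration it introduces the leading eigenvector of the noisy pair restricted to the current support. It shows progress toward that vector by an expansion in the noisy eigenbasis and a Taylor estimate of the normalization. Three perturbation theorems of [Stewart, 1979], for eigenvalues, eigenvectors and the Crawford number, then relate this moving target to the true one.

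None of these steps is needed. Our contributions are as follows.

- We compare one noisy step directly with the true eigenvector (Theorem 2). The proof tests a single identity on two vectors and uses no spectral information about the noisy pair.
- We measure error by the distance from the true eigenvector to the ray through the iterate, so that normalization has no effect. The convergence analysis becomes one scalar recursion (Theorems 3 and 4). The only outside results used are the basic properties of CDP and the standard net of the sphere.
- We recover the theorem of [Hu et al., 2023] with its dependence on the eigengap, the Crawford number and the condition number (Corollary 1). Their contraction hypothesis $\nu<\frac12$ cannot be met as printed, so we prove the theorem for all $\nu<1$.

All proofs are given in the Supplementary Materials.

## 2 RELATED WORK

The closest work is [Tan et al., 2018] and [Hu et al., 2023], to which the algorithm and the rates are due. Both handle truncation by a lemma of [Yuan and Zhang, 2013]. For generative priors, [Liu et al., 2024] analyze a projected Rayleigh flow in the eigenbasis of the population pair, so the idea of avoiding noisy eigenvectors appears there. However, their step size rule is different. They also need a condition coupling the step size, the condition number and the spread of the spectrum, and they leave the dependence of the error on $(A,B)$ unspecified. [Gao and Ma, 2021] and [Xia et al., 2024] study related problems with other algorithms.

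Without noise or sparsity, [Alimisis and Vandereycken, 2022] and [Alimisis et al., 2024] analyze Riemannian descent on Rayleigh quotients. They expand the squared distance to the solution and combine smoothness, quadratic growth and weak quasi-convexity. The second paper obtains a starting condition that is independent of the eigengap, and a projection appears in its smoothness estimate. With zero noise, our Theorem 2 is a Euclidean version of that argument. What we add is the identity (10) and the two-sided estimate (9), which carry the noise and the Crawford number through the same calculation.

That hard thresholding is almost non-expansive toward a much sparser vector is known [Li et al., 2016, Shen and Li, 2018]. We include a proof of the version we use.

## 3 PRELIMINARIES

**Notations:** We write $\|\cdot\|$ for the Euclidean norm. For $S\succeq0$, let $\langle x,y\rangle_S=x^TSy$ and $\|x\|_S^2=x^TSx$. For $F\subseteq[d]$, the vector $x_F$ agrees with $x$ on $F$ and vanishes elsewhere, and $Z_F$ is the principal submatrix of $Z$ on $F$. For symmetric $Z$, let $\|Z\|_{(r)}$ be the largest spectral norm of $Z_F$ over $|F|\le r$.

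**Definition 1** (CDP)**.** An algorithm is $\rho$-CDP if, for all $\alpha>1$, the $\alpha$-Rényi divergence between its outputs on neighboring datasets is at most $\alpha\rho$.

**Lemma 1** ([Bun and Steinke, 2016])**.** Adding $\mathcal N(0,\sigma^2I)$ to a function of $\ell_2$-sensitivity $S$ is $\frac{S^2}{2\sigma^2}$-CDP. The CDP parameters add under composition and are preserved by post-processing.

**Definition 2** (Sparse GEP)**.** Let $A$ be symmetric and $B\succ0$, of size $d\ge2$, with generalized eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $u$ be an $s$-sparse unit vector with $Au=\lambda_1Bu$. The task is to estimate $u$ from symmetric matrices $\hat A,\hat B$ computed from $n$ records. In the **stochastic setting** $(A,B)$ is the population pair, and in the **deterministic setting** $(A,B)=(\hat A,\hat B)$.

Fix a truncation level $k$ with $s\le k\le d$, and let $k'=\min\{2k+s,d\}$. Call $F$ *admissible* if $\mathrm{supp}(u)\subseteq F$ and $|F|=k'$. For such $F$, the pair $(A_F,B_F)$ still has leading eigenvalue $\lambda_1$ and leading eigenvector $u$. Denote its eigenvalues by $\lambda_j(F)$, and let $\lambda'=\max_F\lambda_2(F)$. The min-max principle gives $\lambda'\le\lambda_2$.

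**Assumption 1.** The Frobenius sensitivities of $\hat A$ and $\hat B$ are at most $C_1/n$ and $C_2/n$, for positive constants $C_1,C_2$.

**Assumption 2.** The sampling error $\varepsilon_0=\max\{\|\hat A-A\|_{(k')},\|\hat B-B\|_{(k')}\}$ is $O(\sqrt{k'\log d/n})$.

**Assumption 3.** We have $\lambda'<\lambda_1$, and $A_F\succeq0$ for every admissible $F$.

All three are contained in the hypotheses of [Hu et al., 2023]. In particular, their condition $0\le b<\min_j\lambda_j(F)/(2\lambda_j^2(F)+1)$ forces $A_F\succ0$.

Let $\kappa=\lambda_{\max}(B)/\lambda_{\min}(B)$. The Crawford number $\mathrm{cr}=\mathrm{cr}(k')$ is the minimum of $\sqrt{(x^TAx)^2+(x^TBx)^2}$ over $k'$-sparse unit vectors $x$. Throughout, the step size satisfies $0<\eta\lambda_{\max}(B)\le1$. Define

$$
\Delta=\frac{(\lambda_1-\lambda')\,\mathrm{cr}}{\sqrt{1+\lambda_1^2}\sqrt{1+\lambda'^2}},\qquad
\mu=\frac34\Big(1-\frac{\lambda'}{\lambda_1}\Big)\max\Big\{\lambda_{\min}(B),\frac{\mathrm{cr}}{\sqrt{1+\lambda'^2}}\Big\},\qquad h=\frac{\eta\mu}4. \tag{1}
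$$

The accuracy will be governed by $\Delta$ and the speed by $h$. A unit vector supported on an admissible set and $B$-orthogonal to $u$ shows that $\mathrm{cr}\le\sqrt{1+\lambda'^2}\,\lambda_{\max}(B)$. Hence $h\le\frac14$.

Our error measure is $D(x)=\min_{\alpha\ge0}\|\alpha x-u\|$, which is unchanged by positive scaling of $x$. We have $D(x)<1$ exactly when $\langle u,x\rangle>0$. In that case a unit vector $x$ satisfies $D(x)^2=1-\langle u,x\rangle^2$, so

$$
1-\langle u,x\rangle\le D(x)^2\le2(1-\langle u,x\rangle). \tag{2}
$$

## 4 LOW DIMENSION CASE

We first recall the method, omitting a redundant normalization. It is Algorithm 3 of [Hu et al., 2023], and for $k=d$ it is their Algorithm 1.

---

**Algorithm 1** DP-(Truncated) Rayleigh Flow

**Input:** $\hat A,\hat B$, a $k$-sparse unit vector $v_0$, step size $\eta$, iteration number $m$, privacy parameter $\rho$.

For $t=1,\dots,m$:

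1. Set $\tilde A=\hat A+Z_1^t$ and $\tilde B=\hat B+Z_2^t$. Here $Z_i^t$ is symmetric, with independent $\mathcal N(0,\frac{C_i^2m}{n^2\rho})$ entries on and above the diagonal.
2. With $v=v_{t-1}$, compute
$$
w=v-\eta g,\qquad g=\tilde Bv-\beta\tilde Av,\qquad \beta=\frac{v^T\tilde Bv}{v^T\tilde Av}. \tag{3}
$$
3. Let $T$ index $k$ entries of $w$ of largest magnitude, and set $v_t=w_T/\|w_T\|$.

**Return** $v_m$.

---

**Theorem 1.** Under Assumption 1, Algorithm 1 is $\rho$-CDP.

The difficulty in analyzing (3) is that $\beta$ depends nonlinearly on the iterate and on the noise. However, $\beta$ is exactly the number that makes $g$ orthogonal to $v$. In computing $\langle g,x\rangle$ we may therefore shift $x$ along $v$ until it is orthogonal to $Av$, and then the term $\beta Av$ drops out. This leads to the following estimate. We state it for any admissible set so that it also serves in Section 5.

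**Theorem 2** (One step)**.** Under Assumption 3, let $v$ be supported on an admissible set $F$, with $D(v)^2\le\frac1{4\kappa}$. Let $\tilde A,\tilde B$ be any symmetric matrices such that $\|\tilde A-A\|_{(k')}$ and $\|\tilde B-B\|_{(k')}$ are at most $\varepsilon\le\Delta/3$. Then $v^T\tilde Av>0$, and the vector $w$ in (3) satisfies

$$
D(w_F)^2\le(1-2h)D(v)^2+4000\,h\,\frac{\varepsilon^2}{\Delta^2}.
$$

For $\zeta\in(0,1)$, put

$$
\sigma^2=\frac{\max\{C_1,C_2\}^2m}{n^2\rho},\qquad
\mathcal E(\zeta)=\frac{10^4}{\Delta^2}\Big(\varepsilon_0^2+32\sigma^2\Big(k'\log\frac{9ed}{k'}+\log\frac6\zeta\Big)\Big).
$$

All probabilities below are over the Gaussian noise, with the dataset fixed.

**Theorem 3.** Let $k=d$. Under Assumption 3, suppose that $\langle u,v_0\rangle\ge1-\frac1{8\kappa}$ and $\mathcal E(\zeta/m)\le\frac1{4\kappa}$. Then with probability at least $1-\zeta$,

$$
1-\langle u,v_m\rangle\le(1-h)^m+O\Big(\frac{\varepsilon_0^2}{\Delta^2}+\frac{m(d+\log\frac1\zeta)}{\Delta^2n^2\rho}\Big).
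$$

## 5 HIGH DIMENSIONAL SPARSE CASE

When $k<d$, truncation can increase the error. For $k$ large enough, this uses up at most half of the progress in Theorem 2.

**Theorem 4.** Let $k=d$ or $\sqrt{s/k}+s/k\le h$. Under Assumption 3, suppose that $\langle u,v_0\rangle\ge1-\frac1{8\kappa}$ and $\mathcal E(\zeta/m)\le\frac1{4\kappa}$. Then with probability at least $1-\zeta$,

$$
1-\langle u,v_m\rangle\le(1-h)^m+\mathcal E(\zeta).
$$

We now express this in the parameters of [Hu et al., 2023]. They fix constants $a,c\in[0,1)$ and use the following quantities, where we take $\gamma$ at the worst admissible set:

$$
C_{\rm up}=\frac{1+c}{1-c},\qquad
\gamma=\frac{(1+a)\lambda'}{(1-a)\lambda_1},\qquad
\lambda_{gap}=\min_{j>1}\frac{\lambda_1-(1+a)\lambda_j}{\sqrt{1+\lambda_1^2}\sqrt{1+(1-a)^2\lambda_j^2}},
$$

$$
\nu=\sqrt{1+2\sqrt{\tfrac sk}+2\tfrac sk}\ \sqrt{1-\varphi},\qquad
\varphi=\frac{1+c}8\,\eta\lambda_{\min}(B)\,\frac{1-\gamma}{C_{\rm up}\kappa+\gamma},
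$$

$$
\theta=\min\Big\{\frac1{8C_{\rm up}\kappa},\ \frac{1/\gamma-1}{3C_{\rm up}\kappa},\ \frac{1-\gamma}{30(1+c)C_{\rm up}^2\eta\lambda_{\max}(B)\kappa^2(C_{\rm up}\kappa+\gamma)}\Big\}.
$$

Write $G=\lambda_{gap}\,\mathrm{cr}(k')$. Below, implied constants depend only on $a$, $c$, $k/s$ and the constants in Assumptions 1 and 2. We take $\rho\Delta^2$ to be at most polynomial in $n$, a convention implicit in their choice of logarithmically many iterations.

**Corollary 1** (Theorems 8 and 4 of [Hu et al., 2023])**.** Under Assumptions 1–3, let $k=Cs$, $\eta\lambda_{\max}(B)<\frac1{1+c}$, $\lambda_{gap}>0$ and $\nu<1$. Suppose that $|\langle u,v_0\rangle|\ge1-\theta/2$, and choose the sign of $u$ so that $\langle u,v_0\rangle>0$. Let $\zeta\le\frac12$ and

$$
m=\lceil h^{-1}\log(2+n^2\rho\Delta^2)\rceil=O(h^{-1}\log n).
$$

If

$$
n\ge\Omega\Big(\max\Big\{\frac{k'\log d}{\theta G^2},\ \frac{\sqrt{mk'\log d\,\log(m/\zeta)}}{\theta G\sqrt\rho}\Big\}\Big), \tag{4}
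$$

then with probability at least $1-\zeta$,

$$
1-\langle u,v_m\rangle\le O\Big(\frac{\theta}{(1-\nu)^2G^2}\Big(\frac{s\log d}n+\frac{s\log n\log d\log\frac1\zeta}{n^2\rho}\Big)\Big). \tag{5}
$$

The term $\frac{s\log d}n$ may be replaced by $\varepsilon_0^2$, so it is absent in the deterministic setting. In the low dimensional case the same statement holds with $s=k=d$ and $\nu=\sqrt{1-\varphi}$.

**Remark 1.** Condition (4) consists of two of the sample size conditions in their Theorem 15. We have written out $m$ and the logarithms, which are suppressed there by $\tilde\Omega$. The remaining conditions are not needed.

**Remark 2.** [Hu et al., 2023] assume $\nu<\frac12$. Since $\varphi\le\frac18$, one always has $\nu\ge\sqrt{7/8}$. Corollary 1 uses the weaker condition $\nu<1$ of [Tan et al., 2018], which holds for large $k/s$ whenever $\gamma<1$.

**Remark 3.** Theorem 4 is stronger than Corollary 1 in two ways. Its starting condition depends on $\kappa$ alone. Its statistical term also lacks the factor $\theta/(1-\nu)^2$, which is $\Omega(\kappa)$ by (14) below.

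## 6 CONCLUSIONS

We proved the error bound for the DP-(Truncated) Rayleigh Flow from a single one-step inequality, without matrix perturbation theory. The inequality is deterministic, so it applies equally to the non-private method and to other noise distributions. We have not revisited the separate results of [Hu et al., 2023] on initialization and lower bounds. As in their theorem, a good initial vector is assumed.

## References

[Alimisis et al., 2024] Alimisis, F., Kressner, D., Shao, N., and Vandereycken, B. (2024). A preconditioned inverse iteration with an improved convergence guarantee. *arXiv:2412.14665*.

[Alimisis and Vandereycken, 2022] Alimisis, F. and Vandereycken, B. (2022). Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. *arXiv:2209.03480*.

[Bun and Steinke, 2016] Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *Theory of Cryptography Conference*, pages 635–658.

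[Gao and Ma, 2021] Gao, S. and Ma, Z. (2021). Sparse GCA and thresholded gradient descent. *arXiv:2107.00371*.

[Hu et al., 2023] Hu, L., Xiang, Z., Liu, J., and Wang, D. (2023). Privacy-preserving sparse generalized eigenvalue problem. In *AISTATS*, PMLR 206.

[Li et al., 2016] Li, X., Zhao, T., Arora, R., Liu, H., and Haupt, J. (2016). Stochastic variance reduced optimization for nonconvex sparse learning. In *ICML*.

[Liu et al., 2024] Liu, Z., Li, W., and Chen, J. (2024). Generalized eigenvalue problems with generative priors. In *NeurIPS*. arXiv:2411.01326.

[Shen and Li, 2018] Shen, J. and Li, P. (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18. arXiv:1605.01656.

[Stewart, 1979] Stewart, G. (1979). Perturbation bounds for the definite generalized eigenvalue problem. *Linear Algebra and its Applications*, 23:69–85.

[Tan et al., 2018] Tan, K. M., Wang, Z., Liu, H., and Zhang, T. (2018). Sparse generalized eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow. *Journal of the Royal Statistical Society, Series B*, 80(5):1057–1086.

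[Vershynin, 2012] Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

[Xia et al., 2024] Xia, X., Zhang, L., and Cai, Z. (2024). Differentially private sliced inverse regression: Minimax optimality and algorithm. *arXiv:2401.08150*.

[Yuan and Zhang, 2013] Yuan, X.-T. and Zhang, T. (2013). Truncated power method for sparse eigenvalue problems. *Journal of Machine Learning Research*, 14:899–925.

# Supplementary Materials

## A Technical Lemmas

**Lemma 2.** Let $T$ index $k$ entries of $w$ of largest magnitude, and let $\omega=\sqrt{s/k}$. Then $D(w_T)^2\le(1+\omega+\omega^2)D(w)^2$.

*Proof.* Let $V=\mathrm{supp}(u)$, $R=V\setminus T$ and $f=w-u$. Since $|R|\le s\le k$ and $|T\setminus V|\ge k-s+|R|$, we have $|R|\le\omega^2|T\setminus V|$. No entry of $w$ on $R$ exceeds an entry on $T$ in magnitude, so $\|w_R\|\le\omega\|w_{T\setminus V}\|\le\omega\|f_T\|$. Thus

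$$
\|w_T-u\|^2=\|f_T\|^2+\|u_R\|^2\le\|f_T\|^2+(\|f_R\|+\omega\|f_T\|)^2\le(1+\omega+\omega^2)\|w-u\|^2.
$$

Apply this to $\alpha w$ and minimize over $\alpha\ge0$. □

**Lemma 3.** Let $Z$ be symmetric, with independent centered Gaussian entries of variance at most $\sigma^2$ on and above the diagonal. Then, with $N=(9ed/k')^{k'}$,

$$
\mathbb E\exp\big(\|Z\|_{(k')}^2/(32\sigma^2)\big)\le\sqrt2\,N.
$$

*Proof.* There is a set of at most $9^{k'}$ unit vectors in $\mathbb R^{k'}$ on which the maximum of $|x^TSx|$ is at least half the spectral norm, for every symmetric $S$ [Vershynin, 2012, Lemmas 5.2 and 5.4]. Taking such a set on each support gives $\|Z\|_{(k')}\le2\max|x^TZx|$, where the maximum is over at most $\binom d{k'}9^{k'}\le N$ unit vectors. Each $x^TZx$ is a centered Gaussian of variance at most $2\sigma^2$, so $\mathbb E\exp((x^TZx)^2/(8\sigma^2))\le\sqrt2$. Summing over $x$ gives the claim. □

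## B Proof of Theorem 1

By Assumption 1 and Lemma 1, each of the $2m$ noisy upper triangles is $\frac\rho{2m}$-CDP. The output is a function of these, so it is $\rho$-CDP. □

## C Proof of Theorem 2

Since $v$ is supported on $F$, the vector $w_F$ is obtained by applying (3) to $\tilde A_F,\tilde B_F$. We therefore work in $\mathbb R^F$ and drop the subscript. The numbers $\lambda_{\min}(B)$ and $\lambda_{\max}(B)$ keep their original values, which bound the spectrum of $B_F$. The update is homogeneous, so we may rescale $v$ to be the point of its ray closest to $u$. Then $\|v-u\|=D(v)=:\delta$ and $\|v\|\le1$.

Write $B=P+M$ with $P=A/\lambda_1$. Then $P,M\succeq0$ and $Mu=0$, so $\langle\cdot,u\rangle_P=\langle\cdot,u\rangle_B$. The hypothesis $\delta^2\le\frac1{4\kappa}$ gives

$$
\|u-v\|_P\le\|u-v\|_B\le\tfrac12\|u\|_B=\tfrac12\|u\|_P. \tag{6}
$$

In particular $\|v\|_P>0$. Define

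$$
\tau=\frac{\langle u,v\rangle_P}{\|v\|_P^2},\qquad q=\frac{\|v\|_B^2}{\|v\|_P^2},\qquad Qx=x-\frac{\langle x,v\rangle_P}{\|v\|_P^2}\,v,
$$

so that $\langle Qx,v\rangle_P=0$ and $Qu=u-\tau v$. By (6) and Cauchy–Schwarz,

$$
2\tau-q=\frac{\|u\|_B^2-\|u-v\|_B^2}{\|v\|_P^2}\ge\frac34\tau^2,\qquad\text{and hence}\qquad 0<q\le\min\Big\{2\tau,\frac43\Big\}. \tag{7}
$$

**The noise.** Let $L=\sqrt{1+\lambda_1^{-2}}$. By (1), $\Delta L\le\min\{\mathrm{cr},\frac43\mu\}$. Since $v^TBv=\frac q{\lambda_1}v^TAv$, the definition of $\mathrm{cr}$ gives $\mathrm{cr}\,\|v\|^2\le\frac43L\,v^TAv$. With $\varepsilon\le\Delta/3$ this yields $\varepsilon\|v\|^2\le\frac12v^TAv$. Therefore $v^T\tilde Av\ge\frac12v^TAv>0$ and $|\beta|\le1+2q/\lambda_1$. The vector $r=(\tilde B-B)v-\beta(\tilde A-A)v$ thus satisfies

$$
\|r\|\le2\varepsilon\Big(1+\frac q{\lambda_1}\Big)\le2\varepsilon\sqrt{1+q^2}\,L\le\frac{10}3\varepsilon L\le\frac{5\mu\varepsilon}\Delta. \tag{8}
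$$

**The projection.** We claim that for every $x$,

$$
\sqrt\mu\,\|Qx\|\le\|Qx\|_M\le\sqrt q\,\|x\|_B. \tag{9}
$$

For the upper bound, the triangle inequality and Cauchy–Schwarz give

$$
\|Qx\|_M\le\|x\|_M+\|x\|_P\frac{\|v\|_M}{\|v\|_P}\le\|x\|_B\sqrt{1+\frac{\|v\|_M^2}{\|v\|_P^2}}=\sqrt q\,\|x\|_B.
$$

For the lower bound, write $y=Qx=\alpha u+y'$ with $\langle y',u\rangle_B=\langle y',u\rangle_P=0$, so that $y'^TAy'\le\lambda'\|y'\|_B^2$. Since $\langle y,v\rangle_P=0$, (6) gives

$$
\|\alpha u\|_B=\|\alpha u\|_P=\frac{|\langle y,u-v\rangle_P|}{\|u\|_P}\le\frac12\|y\|_P\le\frac12\|y\|_B.
$$

Put $S=\frac43\|y'\|_B^2$. By Pythagoras, $y^TBy\le S$ and $0\le y^TAy\le\frac43y'^TAy'\le\lambda'S$. Hence $\lambda_{\min}(B)\|y\|^2\le S$ and $\mathrm{cr}\,\|y\|^2\le\sqrt{1+\lambda'^2}\,S$. It follows that

$$
\|y\|_M^2=\|y'\|_M^2\ge\frac34\Big(1-\frac{\lambda'}{\lambda_1}\Big)S\ge\mu\|y\|^2,
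$$

which proves (9).

**The step.** By (3), $g=Mv+r+(1-\beta\lambda_1)Pv$ and $\langle g,v\rangle=0$. So for every $x$,

$$
\langle g,x\rangle=\langle g,Qx\rangle=\langle Mv+r,Qx\rangle. \tag{10}
$$

Let $p=\|v\|_M$ and $\xi=\|r\|/\sqrt\mu$. By (9), $|\langle r,Qx\rangle|\le\xi\|Qx\|_M$. Taking $x=u$ in (10), and using $\|Qu\|_M=\tau p$, gives

$$
\langle g,u\rangle\le-\tau p^2+\tau p\,\xi.
$$

Taking $x=g$ gives $\|g\|^2\le(p+\xi)\|Qg\|_M\le(p+\xi)\sqrt{q\lambda_{\max}(B)}\,\|g\|$, and so

$$
\eta\|g\|^2\le q(p+\xi)^2.
$$

Combining these two bounds with (7), we obtain

$$
\begin{aligned}
\frac{\|w-u\|^2-\delta^2}\eta=2\langle g,u\rangle+\eta\|g\|^2
&\le-(2\tau-q)p^2+2(\tau+q)p\,\xi+q\xi^2\\
&\le-\tfrac34(\tau p)^2+6\tau p\,\xi+\tfrac43\xi^2\\
&\le-\tfrac12(\tau p)^2+38\xi^2.
\end{aligned}
$$

By (9), $(\tau p)^2=\|Qu\|_M^2\ge\mu\|u-\tau v\|^2\ge\mu\delta^2$. By (8), $\xi^2\le25\mu\varepsilon^2/\Delta^2$. Since $\eta\mu=4h$ and $D(w)\le\|w-u\|$, the theorem follows. □

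## D Proof of Theorems 3 and 4

Theorem 3 is the case $k=k'=d$ of Theorem 4, so we prove the latter. Let

$$
Y_t=\max_{i=1,2}\|Z_i^t\|_{(k')},\qquad \varepsilon_t=\varepsilon_0+Y_t,\qquad e_t=\frac{5000\,\varepsilon_t^2}{\Delta^2}\le\frac{10^4}{\Delta^2}(\varepsilon_0^2+Y_t^2).
$$

By Lemma 3, $\mathbb E\exp(Y_t^2/(32\sigma^2))\le3N$. The weights $\pi_t=h(1-h)^{m-t}$ sum to at most one, so by convexity the same bound holds with $\sum_t\pi_tY_t^2$ in place of $Y_t^2$. Apply Markov's inequality to each $Y_t^2$ with failure probability $\frac\zeta{2m}$, and to the weighted sum with failure probability $\frac\zeta2$. With probability at least $1-\zeta$ we get

$$
\max_te_t\le\mathcal E(\zeta/m)\le\frac1{4\kappa},\qquad\sum_t\pi_te_t\le\mathcal E(\zeta). \tag{11}
$$

Assume (11), which in particular gives $\varepsilon_t\le\Delta/3$. By (2), $D(v_0)^2\le\frac1{4\kappa}$. Suppose that $D(v_{t-1})^2\le\frac1{4\kappa}$. By Theorem 2 the vector $w$ of iteration $t$ is well defined. Choose an admissible $F$ containing $\mathrm{supp}(v_{t-1})\cup T$. Theorem 2 is deterministic, so it does not matter that $F$ depends on the noise.

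The set $T$ also indexes $k$ largest entries of $w_F$. Hence $D(w_T)^2\le(1+h)D(w_F)^2$, by Lemma 2 if $k<d$ and trivially if $k=d$. Theorem 2 and $h\le\frac14$ now give

$$
D(w_T)^2\le(1-h)D(v_{t-1})^2+h\,e_t. \tag{12}
$$

The right side is at most $\frac1{4\kappa}$. Thus $w_T\ne0$, $D(v_t)=D(w_T)$, and the induction continues. Iterating (12) and using (2) and (11), we conclude that

$$
1-\langle u,v_m\rangle\le D(v_m)^2\le(1-h)^m+\sum_t\pi_te_t\le(1-h)^m+\mathcal E(\zeta).\qquad\square
$$

## E Proof of Corollary 1

We only need to compare parameters. The condition $\nu<1$ forces $\gamma<1$. Let $\psi=\eta\lambda_{\min}(B)(1-\gamma)$, so that $0<\psi\le(1-\gamma)/\kappa$. Using $\gamma\ge\lambda'/\lambda_1$, $\lambda_2\ge\lambda'\ge0$ and the term $j=2$ of $\lambda_{gap}$, the definitions give

$$
h\ge\frac{3\psi}{16},\qquad 1-\nu\le\varphi\le\frac\psi{8\kappa},\qquad \frac{1-\gamma}{60C_{\rm up}^3\kappa^3}\le\theta\le\frac1{8\kappa},\qquad\Delta\ge(1-a)G. \tag{13}
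$$

We check the hypotheses of Theorem 4.

- In the sparse case, $\nu<1$ gives $\sqrt{s/k}+s/k<\frac{\varphi}{2(1-\varphi)}\le\varphi\le h$.
- The starting condition follows from $\theta\le\frac1{8\kappa}$.
- Assumption 2 and (4), with a large enough constant, give $\mathcal E(\zeta/m)\le\theta\le\frac1{4\kappa}$.

Our choice of $m$ gives $(1-h)^m\le1/(n^2\rho\Delta^2)$. Theorem 4 therefore yields

$$
1-\langle u,v_m\rangle\le O\Big(\frac1{G^2}\Big(\varepsilon_0^2+\frac1h\cdot\frac{s\log n\log d\log\frac1\zeta}{n^2\rho}\Big)\Big).
$$

Finally, (13) and $1-\gamma\ge\kappa\psi$ give

$$
\frac\theta{(1-\nu)^2}\ge\frac{\psi}{60C_{\rm up}^3\kappa^2}\cdot\frac{64\kappa^2}{\psi^2}\ge\frac1{C_{\rm up}^3\psi}\ge\frac1{C_{\rm up}^3}\max\Big\{\kappa,\frac3{16h}\Big\}. \tag{14}
$$

So both $1$ and $1/h$ are $O(\theta/(1-\nu)^2)$, and (5) follows from Assumption 2. □
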